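\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm, includefoot]{geometry}

\newcommand{\I}{\iota}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hx}{\hat{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{Gaussian priors under which multi-reference alignment\\ squares the resolution in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In super-resolution multi-reference alignment, a signal in $\R^M$ is estimated from shifted and noisy observations with $L$ samples each. Parameter counting allows $M$ of order $L^2$ when the number of observations scales as $1/\mathrm{SNR}^3$. It has been postulated that efficient algorithms stop at $M\approx L^{3/2}$, and that smooth signals are harder still. We construct stationary Gaussian priors with non-increasing power spectra for which this barrier is absent. The main requirement is that the spectrum falls twice, by a large power of $L$, below the Nyquist frequency of the observations. For suitable such priors, a polynomial-time algorithm recovers $99\%$ of the Fourier coefficients when $M\le cL^2$, and the whole signal to any prescribed accuracy when $M\le cL^2/\log^5L$. Sufficiently steep power laws with a white floor allow $M=L^{2-\epsilon}$. Conversely, if $M\ge L^2$, then under any nondegenerate stationary Gaussian prior every estimator needs order $1/\mathrm{SNR}^4$ observations, even to reach a small constant error in the norm of the prior.
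\end{abstract}

\section{Introduction}

\paragraph{Model.}
Super-resolution multi-reference alignment (MRA) was introduced by Bendory, Jaffe, Leeb, Sharon and Singer~\cite{BJLSS}. A signal $x\in\R^M$, with $M=KL$, is seen through $N$ independent copies of
\begin{equation}\label{eq:model}
y[\ell]=x[\ell K+t]+\varepsilon[\ell],\qquad \ell=0,\ldots,L-1,
\end{equation}
where the shift $t$ is uniform on $\Z_M$ and unobserved, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ known. The task is to estimate $x$ up to a circular shift $(R_tx)[n]=x[n-t]$.

The likelihood does not change if the $K$ sub-signals $x_r[\ell]=x[r+\ell K]$ are permuted or shifted separately, so a prior is needed. As in~\cite{BJLSS}, we use a centered Gaussian prior with circulant covariance $\Sigma$. That is,
\begin{equation}\label{eq:prior}
x[n]=\sum_{k\in\Z_M}\hx[k]e^{2\pi\I kn/M},\qquad \hx[k]=s_{|k|}\,\xi[k],
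\end{equation}
where $|k|\le M/2$ is the distance from $k$ to $0$ in $\Z_M$. The $\xi[k]$ are standard Gaussians, independent apart from the relation $\xi[-k]=\overline{\xi[k]}$. They are real if $k=-k$ and circular complex otherwise. We measure the error by
\begin{equation}\label{eq:loss}
\Err(\tilde x,x)=\min_{t\in\Z_M}\frac1M\|R_t\tilde x-x\|^2_{\Sigma^{-1}},\qquad
\|x\|_{\Sigma^{-1}}^2=\sum_k\frac{|\hx[k]|^2}{s_{|k|}^2}.
\end{equation}
All frequencies carry equal weight in this measure. An estimator that finds $o(M)$ low frequencies exactly and sets the others to zero has $\Err=1-o(1)$, however fast the spectrum decays.

\paragraph{The postulated computational limit.}
At high noise, order $\sigma^6$ observations give access to three moments of $y$. These contain about $L^2/6$ numbers, which led to the conclusion of~\cite{BJLSS} that the resolution can be squared. The same paper doubts that this can be done efficiently, for three reasons. First, for white signals, efficient demixing of the sub-signals is conjectured to stop at $K\approx\sqrt L$, that is, at $M\approx L^{3/2}$. Second, a decaying spectrum makes the sub-signals resemble one another, so that even this range seemed out of reach. Third, no tractable way was known to interleave the sub-signals once they are found. The authors therefore attributed the failure of expectation-maximization in their experiments to a statistical-computational gap in the problem itself~\cite[Sections 1, 3.2.4 and 4]{BJLSS}.

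\paragraph{Main contributions.}
We show that decay of the spectrum can remove this gap. Section~\ref{sec:analysis} gives the precise version of the following statement.

\begin{thm}[informal]\label{thm:informal}
Let $L$ be large. There are explicit priors~\eqref{eq:prior}, with $s_k$ non-increasing and of polynomial dynamic range, for which a polynomial-time algorithm achieves the following with high probability, from $\mathrm{poly}(L)(1+\sigma^6)$ observations.
\begin{enumerate}
\item If $M\le cL^2$, it recovers $99\%$ of the Fourier coefficients, each to within $1/L$ times its standard deviation, and $\Err\le1/100$.
\item If $M\le cL^2/\log^5L$, it recovers all of $x$ to any accuracy $\delta$, at the cost of a factor $\delta^{-2}$ in $N$.
\end{enumerate}
If $M\ge L^2$, $\sigma\to\infty$ and $N=o(\sigma^8)$, then no estimator attains $\Err\le1/25$ with high probability, under any prior~\eqref{eq:prior} with positive variances.
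\end{thm}

For these priors, efficient and unrestricted estimators thus reach the same resolution in the sense of~\eqref{eq:loss}, up to a constant factor. The algorithm returns $x$ itself up to a global shift, so it also solves the interleaving problem. One of our priors is obtained from the white prior by raising the variances of only $48K+1$ of the $KL$ Fourier coefficients. The results also cover steep power laws with a white floor, up to $M=L^{2-\epsilon}$. They do not cover the white prior or the pure $1/f$ prior used in the experiments of~\cite{BJLSS}.

\paragraph{The algorithm.}
Strong low frequencies are barely affected by aliasing, and they can serve as the reference wave does in holography. Placing one of them in the bispectrum turns a cubic measurement into an approximate inner product between two vectors of aliased coefficients. These inner products determine the vectors up to a common $K\times K$ unitary matrix, and the main difficulty is to find that matrix. We do so by extracting two bilinear forms from the bispectrum, one from a band of intermediate strength and one from the fold at the Nyquist frequency. Their quotient is the operator that moves each frequency $k$ to its alias $k+L$.

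\paragraph{Remark on terminology and notation.}
We write $\I=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants, $L$ exceeds an absolute constant, and $K\ge2$. Inner products are linear in the first argument. The prior is known to the estimator. Running time counts arithmetic operations, with a singular value decomposition counted as a polynomial-time step.

\section{Background on invariants and efficient demixing}\label{sec:background}

Let $\hat y[j]=L^{-1}\sum_\ell y[\ell]e^{-2\pi\I j\ell/L}$, and define $\hx_r[j]$ from the sub-signal $x_r$ in the same way. The first three moments of a noiseless observation are equivalent to $\hx[0]$ together with the averaged power spectrum and bispectrum
\begin{equation}\label{eq:invariants}
P[j]=\frac1K\sum_{r=0}^{K-1}|\hx_r[j]|^2,\qquad
B[i,j]=\frac1K\sum_{r=0}^{K-1}\hx_r[i]\,\hx_r[j]\,\overline{\hx_r[i+j]}.
\end{equation}
Recovering the sub-signals from these averages is the heterogeneous MRA problem. Generic identifiability up to $K\approx L/6$ was checked by computer for bounded $L$ in~\cite{BBSK,BJLSS}.

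The known efficient methods stop much earlier. Boumal, Bendory, Lederman and Singer~\cite{BBLS} observed that non-convex least squares succeeds on white signals up to $K\approx\sqrt L$. The closest rigorous result is that of Wein~\cite{Wein}, who reached $K\le\sqrt L/\mathrm{polylog}(L)$ for white signals by sum-of-squares. Moitra and Wein~\cite{MW} obtained list recovery of $L^c$ white signals under continuous shifts. Perry et al.~\cite{PWBRS} handle $K$ proportional to $L$, but they use the fifth moment and order $\sigma^{10}$ observations.

The third moment is a sum of $M$ rank-one tensors in dimension $L$. General-purpose decomposition of generic tensors reaches $(2-\epsilon)L$ terms~\cite{KMW}. Recent algorithms for dihedral and projected MRA treat structured tensors with about twice as many terms as dimensions~\cite{WW,BKBE}. Denoiser-based priors for super-resolution MRA were studied numerically in~\cite{STGB}. We know of no earlier polynomial-time guarantee from three moments with $K\gg\sqrt L$ under a nondegenerate Gaussian prior.

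Several of our ingredients are classical. Step~1 below is frequency marching~\cite{BBMZS}. Determining coefficients from Gram matrices up to unknown orthogonal factors goes back to Kam~\cite{Kam}, and gluing overlapping Gram matrices is a standard method of matrix completion~\cite{BY}. Taking the quotient of two bilinear forms is the idea behind matrix pencil methods and Jennrich's algorithm, which was applied to MRA in~\cite{PWBRS}. The new points are how these objects are read from the mixed bispectrum, and why this works for $K$ proportional to $L$.

\section{Analysis}\label{sec:analysis}

Let $C_0$ be a sufficiently large absolute constant and let $s_{\min}=\min_ks_k>0$. We call the prior \emph{admissible} if $s_k$ is non-increasing and there are integers $V,D$ and a number $\kappa\ge L$ such that
\begin{gather}
8K\le V,\qquad 3V\le D\le L/10,\label{eq:A1}\\
s_{2K}\ge\kappa^{C_0}s_V,\qquad s_{3V}\ge\kappa^{C_0}s_D,\label{eq:A2}\\
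s_V\le\kappa\, s_{3V},\qquad s_D\le\kappa\, s_{\min}.\label{eq:A3}
\end{gather}
Such a spectrum has a strong band $[0,2K]$, a middle band $[V,3V]$ and a tail $[D,M/2]$, with large drops between them. Put
\[
\mathcal F=\{k\in\Z_M:\ D\le \operatorname{dist}(k,L\Z)<L/2\}.
\]
This set omits at most a fraction $2D/L$ of the frequencies. The main results are the next three theorems. Probabilities refer to both the signal and the observations.

\begin{thm}\label{thm:approx}
Suppose that the prior is admissible and $N\ge\kappa^{C_1}\big((s_0+\sigma)/s_{\min}\big)^6$, where $C_1$ is an absolute constant. An algorithm with running time $O(NL^2)+\mathrm{poly}(L)$ returns $\tilde x$ such that, with probability at least $1-1/L$, for some $t\in\Z_M$,
\[
\max_{k\in\mathcal F}\big|\widehat{R_t\tilde x}[k]-\hx[k]\big|\le\frac{s_{\min}}L
\qquad\text{and}\qquad
\Err(\tilde x,x)\le\frac{4(D+\log L)}{L}.
\]
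\end{thm}

\begin{thm}\label{thm:exact}
Suppose that the prior is admissible, that $s_k=s_{\min}$ for $k\ge L/10$, and that $K\le cL/\log^5L$. Let $0<\delta\le1$ and $N\ge\kappa^{C_1}\delta^{-2}\big((s_0+\sigma)/s_{\min}\big)^6$. An algorithm with running time $O(NL^2)+\mathrm{poly}(L)\log(\kappa/\delta)$ returns $\tilde x$ such that, with probability at least $1-1/L$,
\[
\min_t\|R_t\tilde x-x\|_2\le\delta\, s_{\min}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix $L$, $K\ge L$, and any prior~\eqref{eq:prior} with all $s_k>0$. If $\sigma\to\infty$ and $N/\sigma^8\to0$, then every estimator satisfies
\[
\limsup\Prob\big(\Err(\tilde x,x)\le1/25\big)\le2/3 .
\]
\end{thm}

The following examples give Theorem~\ref{thm:informal}.

\begin{cor}\label{cor:examples}\leavevmode
\begin{enumerate}
\item Let $s_k=L^{2C_0}$ for $k\le2K$, let $s_k=L^{C_0}$ for $2K<k\le24K$, and let $s_k=1$ for $k>24K$. If $M\le L^2/250$, then Theorem~\ref{thm:approx} applies and gives $\Err\le100M/L^2+o(1)$. If $M\le cL^2/\log^5L$, then Theorem~\ref{thm:exact} applies.
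\item The conclusion about Theorem~\ref{thm:approx} also holds with the $1/f$ tail $s_k^2=25K/k$ for $k>24K$.
\item Fix $0<\epsilon<1$ and $\beta\ge5C_0/\epsilon$, and let $s_k^2=(1+\min\{k,\lfloor L/10\rfloor\})^{-\beta}$. If $L\ge L_0(\epsilon,\beta)$ and $M\le L^{2-\epsilon}$, then Theorem~\ref{thm:exact} applies.
\end{enumerate}
In each case $\kappa=L$, and $s_0/s_{\min}$ is polynomial in $L$, with degree depending on $\beta$ in the third.
\end{cor}

\begin{proof}
In the first two cases take $V=8K$ and $D=25K$. In the third take $V=\lceil L^{1-\epsilon/2}\rceil$ and $D=\lfloor L/10\rfloor$. Then both $s_{2K}/s_V$ and $s_{3V}/s_D$ are at least $(cL^{\epsilon/2})^{\beta/2}\ge L^{C_0}$, while $s_V/s_{3V}\le3^{\beta/2}\le L$ and $s_D=s_{\min}$.
\end{proof}

Section~\ref{sec:aliases} rewrites the invariants, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:typical} collects the facts needed for Theorems~\ref{thm:approx} and~\ref{thm:exact}, which are proved in Section~\ref{sec:algorithm}.

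\subsection{Reduction to vectors of aliases}\label{sec:aliases}

Let $\mathcal H$ be the space of complex functions on $\Z_K$, with the pointwise product. Write $\tau(u)=K^{-1}\sum_ru(r)$ and $\ip uv=\tau(u\bar v)$. Note that $|\tau(uvw)|\le\sqrt K\|u\|\|v\|\|w\|$. The powers of $z(r)=e^{2\pi\I r/K}$ form an orthonormal basis, and $z^0=\one$. For $j\in\Z$, gather the coefficients that alias to $j$ into
\[
f_j=\sum_{a=0}^{K-1}\hx[j+aL]\,z^a\in\mathcal H .
\]
Then $\hx_r[j]=e^{2\pi\I jr/M}f_j(r)$, and therefore
\begin{equation}\label{eq:algebra}
P[j]=\|f_j\|^2,\qquad B[i,j]=\tau(f_if_j\bar f_{i+j}),\qquad \bar f_{L-j}=zf_j .
\end{equation}
Let $H=\lceil L/2\rceil-1$. The coordinates of $f_1,\ldots,f_H$ in the basis $(z^a)$ are independent circular Gaussians. Those with $a\ne0$ belong to frequencies with $|k|>L/2$.

\subsection{The lower bound}\label{sec:lower}

We construct a transformation that preserves the prior and three moments, and moves a typical signal far from its orbit.

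\begin{lemma}\label{lem:reflection}
Let $K\ge L$, $1\le j\le H$ and $3j\ne L$. There is a measurable map $x\mapsto x'$ that preserves the prior, preserves $\hx[0]$, $P$ and $B$, and changes only frequencies $k\equiv\pm j\pmod L$. Moreover, $\|x-x'\|^2_{\Sigma^{-1}}$ is distributed as $8\|\xi\|^2$, for a standard Gaussian $\xi$ in $\C^{\lfloor K/20\rfloor}$.
\end{lemma}

\begin{proof}
Condition on all other frequencies. What remains is the standard Gaussian vector $u=(\xi[j+aL])_a\in\C^K$. Up to conjugation, a bispectrum entry that depends on $u$ corresponds to an unordered triple of residues $\{j,i,i'\}$ with sum zero modulo $L$. Apart from $\{j,-j,0\}$ and $\{j,j,-2j\}$, there are at most $L/2$ such triples, and each gives a complex linear function of $u$. These functions have a common kernel of dimension at least $K/2$. The remaining invariants that depend on $u$ are the two Hermitian forms $P[j]$ and $B[0,j]$, and the complex quadratic form $B[j,j]$.

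A Hermitian form on a space of dimension $n$ is a multiple of $\|\cdot\|^2$ on some subspace of dimension $\lfloor n/2\rfloor$ (see~\cite{CKZ}). Indeed, pair the eigenvectors above the median eigenvalue with those below it, and choose in each plane a unit vector at which the form equals the median. Also, a complex quadratic form vanishes on some subspace of dimension $\lfloor n/2\rfloor$. Three successive restrictions thus give a subspace $W$ of the common kernel, with $\dim W\ge\lfloor K/16\rfloor$, on which both Hermitian forms are multiples of $\|\cdot\|^2$ and the quadratic form vanishes.

Write $u=p+v$ with $v\in W$ and $p\perp W$, and condition also on $p$. The vector $v$ is standard Gaussian in $W$. The invariants now depend on $v$ only through $\|v\|^2$ and three complex linear functionals, which come from the cross terms with $p$. Choose a subspace $W'\subset W$ of dimension $\lfloor K/20\rfloor$ in their kernel, and reverse the sign of the component of $v$ in $W'$. This preserves the invariants and the conditional law. All subspaces can be chosen semialgebraically, hence measurably. The vector $u$ moves by twice its projection on $W'$, and the conjugate frequencies double the squared distance.
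\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply the maps of Lemma~\ref{lem:reflection} one after another, for all the $L/2-O(1)$ allowed values of $j$. Every intermediate signal follows the prior. So does the final signal $x'$, and it has the same first three moments as $x$. Different maps change different frequencies. Chi-square concentration and a union bound show that, with probability $1-o(1)$,
\[
\|x-x'\|_{\Sigma^{-1}}^2=(\tfrac15+o(1))M,\qquad
\|x-R_tx\|^2_{\Sigma^{-1}}=(2+o(1))M\quad\text{for all }t\neq0 .
\]
The second estimate uses $\sum_k|1-e^{2\pi\I kt/M}|^2=2M$. Here $o(1)$ refers to $L\to\infty$ and is uniform in $K\ge L$ and in the prior. By the triangle inequality, $\Err(x,x')>4/25$ with probability at least $2/3$. Since $\sqrt\Err$ is a metric on orbits, on this event no output has error at most $1/25$ for both $x$ and $x'$.

We now use the moment-matching bound~\cite{BNR,APS,BBSK}: if two fixed signals give noiseless observations with equal moments of orders $1$, $2$ and $3$, then the Kullback--Leibler divergence between the laws of one noisy observation is $O(\sigma^{-8})$ as $\sigma\to\infty$. Hence the total variation distance $\mathrm{TV}(x,x')$ between the laws of $N=o(\sigma^8)$ observations tends to zero for each $x$. Both $x$ and $x'$ follow the prior, so
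\[
2\,\Prob(\Err\le1/25)\le1+\E\,\mathrm{TV}(x,x')+1/3 .
\]
Dominated convergence completes the proof.
\end{proof}

\subsection{Typical signals and estimated invariants}\label{sec:typical}

From now on the prior is admissible. Rescale the data so that $s_{\min}=1$, and set
\[
S=s_{2K},\qquad A=s_V,\qquad \eta=\kappa^{-C_0}.
\]
Thus $A/S\le\eta$, $1/A\le\eta$, and $1\le s_k\le\kappa$ for $k\ge D$.

We write $u=O^*(b)$ if $\|u\|\le\kappa^Cb$ for an absolute constant $C$ that \emph{does not depend on $C_0$}. Since $\kappa\ge L$, this notation absorbs fixed powers of $L$. Only finitely many such constants $C$ occur. We choose $C_0$ last, so that each $O^*(\eta)$ term is below the fixed negative power of $\kappa$ that the argument requires.

For $1\le j\le H$ write
\[
f_j=\hx[j]\,(\one+w_j),\qquad w_j\perp\one .
\]
Let $F_j:\C^K\to\mathcal H$ have columns $f_j,\ldots,f_{j+K-1}$, and let $\mathcal I=\{V,V+2,\ldots,V+4K-4\}$.

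\begin{lemma}\label{lem:typical}
With probability at least $1-L^{-2}$ the following hold.
\begin{enumerate}
\item[(T1)] $L^{-5}\le|\xi[k]|\le L$ for all $k$.
\item[(T2)] For $V\le j\le H-K+1$ and $j\le k\le H$, we have $F_j^{-1}=O^*(1)$ and $F_j^{-1}f_k=O^*(1)$.
\item[(T3)] For all $u,v\perp\one$ there is $\alpha\in\C^{\mathcal I}$ with $\alpha=O^*(\|u\|+\|v\|)$ and
\[
\sum_{i\in\mathcal I}\alpha_i=0,\qquad \sum_{i\in\mathcal I}\alpha_iAw_i=u,\qquad \sum_{i\in\mathcal I}\alpha_iAw_{i+1}=v.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:matrix}. Property (T1) implies
\begin{equation}\label{eq:sizes}
\begin{aligned}
&1/\hx[m]=O^*(1/S),\quad w_m=O^*(1/S) &&(1\le m\le2K),\\
&1/\hx[j]=O^*(1/A),\quad w_j=O^*(1/A) &&(V\le j\le3V),\\
&\hx[j]=O^*(A),\quad f_j=\hx[j]\one+O^*(1) &&(V\le j\le H),\\
&f_j=O^*(1) &&(D\le j\le H).
\end{aligned}
\end{equation}

Let $\tilde P[j]$ and $\tilde B[i,j]$ be the sample means of
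\[
|\hat y[j]|^2-\frac{\sigma^2}L\qquad\text{and}\qquad
\hat y[i]\hat y[j]\overline{\hat y[i+j]}-n_{ij}\frac{\sigma^2}L\hat y[0],
\]
where $n_{ij}$ counts the multiples of $L$ among $i,j,i+j$. They are unbiased for $P[j]$ and $B[i,j]$. Under (T1) we have $|\hx_r[j]|\le L^2s_0$, so their variances are at most $CL^{12}(s_0+\sigma)^6/N$. By Chebyshev's inequality and a union bound, if $N\ge L^{17}(s_0+\sigma)^6/\Delta^2$, then
\begin{equation}\label{eq:accuracy}
\|\tilde P-P\|_\infty\le\Delta,\qquad\|\tilde B-B\|_\infty\le\Delta
\end{equation}
with probability at least $1-L^{-2}$. We take $C_1=2C_0+17$. This permits $\Delta=\eta$ in Theorem~\ref{thm:approx} and $\Delta=\delta\eta$ in Theorem~\ref{thm:exact}.

\section{A polynomial-time algorithm}\label{sec:algorithm}

Throughout this section we assume (T1)--(T3), and~\eqref{eq:accuracy} with $\Delta\le\eta$.

\subsection{Recovering most frequencies: proof of Theorem~\ref{thm:approx}}\label{sec:stage1}

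Let $\phi=\arg\hx[1]$, and put
\[
g_j=e^{-\I j\phi}f_j,\qquad \gamma_j=e^{-\I j\phi}\hx[j],\qquad \zeta=e^{\I L\phi}z .
\]
Then $\gamma_1>0$ and $g_j=\gamma_j(\one+w_j)$, and~\eqref{eq:algebra} holds with $(g,\zeta)$ in place of $(f,z)$. Since $\tau(w_j)=0$, for $i,j\ge1$ with $i+j\le H$ we have
\begin{equation}\label{eq:expansion}
B[i,j]=\gamma_i\gamma_j\bar\gamma_{i+j}\Big(1+\tau(w_iw_j)+\ip{w_i+w_j}{w_{i+j}}+\tau(w_iw_j\bar w_{i+j})\Big).
\end{equation}

\paragraph{Step 1: the strong band.}
For $1\le m\le2K$ define $\tilde\gamma_m$ by
\[
|\tilde\gamma_m|^2=\tilde P[m],\qquad\arg\tilde\gamma_1=0,\qquad \arg\tilde\gamma_{m+1}=\arg\tilde\gamma_m-\arg\tilde B[1,m]\quad(m<2K).
\]
By~\eqref{eq:sizes} and~\eqref{eq:expansion}, the numbers $\tilde P[m]$ and $\tilde B[1,m]$ equal $|\gamma_m|^2$ and $\gamma_1\gamma_m\bar\gamma_{m+1}$ up to factors $1+O^*(S^{-2})$. The phase errors add along the recursion, so
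\begin{equation}\label{eq:step1}
\tilde\gamma_m=\gamma_m\big(1+O^*(S^{-2})\big),\qquad1\le m\le2K .
\end{equation}

\paragraph{Step 2: the vectors, up to a unitary map.}
For $1\le m\le K$ and $V\le j\le H-m$,
\[
B[m,j]/\gamma_m=\ip{g_j}{g_{j+m}}+\tau(w_mg_j\bar g_{j+m}).
\]
In the last term, the product of the constant parts of $g_j$ and $\bar g_{j+m}$ contributes nothing, because $\tau(w_m)=0$. That term is therefore $O^*(A/S)$. Replacing $\gamma_m$ by $\tilde\gamma_m$ costs $O^*(A^2/S^2)$. Hence
\begin{equation}\label{eq:gram}
\tilde B[m,j]/\tilde\gamma_m=\ip{g_j}{g_{j+m}}+O^*(\eta).
\end{equation}

For $V\le j\le H-K$, let $X_j$ have the $K+1$ columns $g_j,\ldots,g_{j+K}$. From~\eqref{eq:gram} and $\tilde P$ we obtain a Hermitian matrix within $O^*(\eta)$ of $X_j^*X_j$. Take its nearest positive semidefinite matrix of rank at most $K$ in Frobenius norm, and factor it as $Y_j^*Y_j$ with $Y_j\in\C^{K\times(K+1)}$. This at most doubles the error. By (T2) and Lemma~\ref{lem:procrustes},
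\begin{equation}\label{eq:window}
Y_j=U_jX_j+O^*(\eta)
\end{equation}
for some unitary $U_j:\mathcal H\to\C^K$.

For $j=V+1,\ldots,H-K$ in turn, multiply $Y_j$ on the left by the unitary matrix that best matches its first $K$ columns to the last $K$ columns of $Y_{j-1}$. This is an orthogonal Procrustes problem, solved by one singular value decomposition. It changes $U_j$ but leaves the size of the error in~\eqref{eq:window} unchanged. The candidate $U_{j-1}U_j^*$ has mismatch $O^*(\eta)$, so after the optimal choice
\[
(U_j-U_{j-1})F_j=O^*(\eta).
\]
By (T2), $(U_j-U_{j-1})g_k=O^*(\eta)$ for every $k$ with $j\le k\le H$. Let $\tilde g_k$ be the column corresponding to $k$ in $Y_{\min\{k,H-K\}}$, and let $U=U_V$. Summing at most $L$ differences gives
\begin{equation}\label{eq:step2}
\tilde g_k=Ug_k+O^*(\eta),\qquad V\le k\le H .
\end{equation}
This error does not grow with $A$, which matters in the next step.

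\paragraph{Step 3: a bilinear form from the middle band.}
We estimate the form $b_0$ on $\C^K$ defined by $b_0(Uu,Uv)=\tau(uv)$. It appears in~\eqref{eq:expansion} through $\tau(w_iw_j)$, and we must cancel the other terms. Set
\[
\be=\frac{\ip{\tilde g_V}{\tilde g_{2V}}}{\tilde B[V,V]}\,\tilde g_V,\qquad
\tilde\gamma_j=\ip{\tilde g_j}{\be},\qquad
d_j=\frac{\tilde g_j}{\tilde\gamma_j}-\frac{\tilde g_V}{\tilde\gamma_V}\qquad(V\le j\le3V).
\]
Recall that $A^{-2}\le\eta/A$. By~\eqref{eq:sizes}, \eqref{eq:expansion} and~\eqref{eq:step2}, the numerator and denominator in $\be$ equal $\gamma_V\bar\gamma_{2V}$ and $\gamma_V^2\bar\gamma_{2V}$ up to factors $1+O^*(\eta/A)$. It follows in turn that
\begin{equation}\label{eq:middle}
\begin{gathered}
\be=U(\one+w_V)+O^*(\eta/A),\qquad
\rho_j:=\gamma_j/\tilde\gamma_j-1=O^*(\eta/A),\\
d_j=U(w_j-w_V)+O^*(\eta/A).
\end{gathered}
\end{equation}
In particular, $\be=U\one+O^*(\eta)$. For $i,j\ge V$ with $i+j\le3V$, compute
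\[
Q[i,j]=\frac{\tilde B[i,j]}{\tilde\gamma_i\tilde\gamma_j\overline{\tilde\gamma_{i+j}}}-1-\ip{d_i+d_j}{d_{i+j}}.
\]
Insert~\eqref{eq:expansion} and~\eqref{eq:middle}. The cubic term, the error in $\tilde B$, and every product of a $\rho$ with another small term contribute $O^*(\eta/A^2)$. Therefore
\begin{equation}\label{eq:Q}
Q[i,j]=\tau(w_iw_j)+\lambda_i+\lambda_j+\mu_{i+j}+O^*(\eta/A^2),
\end{equation}
where $\lambda_i=\rho_i+\ip{w_i}{w_V}$ and $\mu_k=\bar\rho_k+2\ip{w_V}{w_k-w_V}$.

The unknown terms $\lambda$ and $\mu$ may be larger than $\tau(w_iw_j)$, but each depends on a single index and can be eliminated. Consider the following linear system for a bilinear form $b$ on $\C^K$ and a vector $\nu\in\C^{\mathcal I}$:
\begin{align}
b(Ad_{i+1},Ad_j)-b(Ad_i,Ad_{j+1})+\nu_i-\nu_j&=A^2\big(Q[i+1,j]-Q[i,j+1]\big),\label{eq:sys1}\\
b(\be,u)=b(u,\be)&=\ip u\be .\label{eq:sys2}
\end{align}
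Here $i,j\in\mathcal I$, and $u$ runs over the standard basis of $\C^K$. All indices are in range, since $i+j+1\le2V+8K-7\le3V$. Let $(\tilde b_0,\tilde\nu)$ be any least-squares solution. We claim that
\begin{equation}\label{eq:step3}
\tilde b_0=b_0+O^*(\eta).
\end{equation}

The term $\mu_{i+j+1}$ cancels on the right of~\eqref{eq:sys1}. By~\eqref{eq:middle} and~\eqref{eq:Q}, the form $b_0$ together with
\[
\nu_i=A^2\big(\lambda_{i+1}-\lambda_i+\tau(w_V(w_{i+1}-w_i))\big)
\]
has residual $O^*(\eta)$. Hence so does the least-squares solution. Thus $E=\tilde b_0-b_0$ and $\tilde\nu-\nu$ solve the homogeneous system with residual $O^*(\eta)$.

Take unit vectors $u,v\perp\one$. Let $\alpha$ and $\alpha'$ be the coefficients that (T3) gives for the pairs $(0,u)$ and $(v,0)$. Multiply the homogeneous form of~\eqref{eq:sys1} by $\alpha_i\alpha'_j$ and sum over $i,j$. Both sequences sum to zero, so $\tilde\nu-\nu$ disappears exactly, as does the term $w_V$ in $d_j$. We obtain
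\[
E(Uu,Uv)=O^*\big(\eta(1+\|E\|)\big).
\]
Equation~\eqref{eq:sys2} gives the same bound when either argument is $U\one$. So $\|E\|=O^*(\eta(1+\|E\|))$. For $C_0$ large, the multiple of $\|E\|$ on the right can be absorbed, which proves~\eqref{eq:step3}.

\paragraph{Step 4: a bilinear form from the Nyquist frequency.}
Define $b_1(Uu,Uv)=\tau(\zeta uv)$. For $H-K<i,j\le H$, the integer $m=L-i-j$ lies in $[1,2K]$. The last identity in~\eqref{eq:algebra} gives $B[m,i]=\tau(g_m\zeta g_ig_j)$. These indices exceed $D$, so $g_i,g_j=O^*(1)$, and by~\eqref{eq:step1},
\[
\tilde B[m,i]/\tilde\gamma_m=b_1(Ug_i,Ug_j)+O^*(\eta).
\]
By (T2) and~\eqref{eq:step2}, the matrix with columns $\tilde g_{H-K+1},\ldots,\tilde g_H$ has an inverse of size $O^*(1)$. So there is a unique bilinear form with $\tilde b_1(\tilde g_i,\tilde g_j)=\tilde B[m,i]/\tilde\gamma_m$, and it satisfies $\tilde b_1=b_1+O^*(\eta)$.

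\paragraph{Step 5: separating the aliases.}
Let $Z$ be the unitary operator $Uu\mapsto U(\zeta u)$. It satisfies $b_0(Zu,v)=b_1(u,v)$. Compute $\tilde Z$ from $\tilde b_0(\tilde Zu,v)=\tilde b_1(u,v)$. The matrix of $b_0$ is unitary, so $\tilde Z=Z+O^*(\eta)$. Since $\|\tilde Z^a-Z^a\|\le(1+\|\tilde Z-Z\|)^a-1$, we get
\begin{equation}\label{eq:powers}
\tilde Z^a\be=U\zeta^a+O^*(\eta),\qquad0\le a\le K .
\end{equation}
As $\zeta^K=e^{\I M\phi}\one$, the angle $\tilde\phi=M^{-1}\arg\ip{\tilde Z^K\be}{\be}$ equals $\phi+2\pi t/M+O^*(\eta)$ for some integer $t$. For $k=j+aL$ with $D\le j\le H$ and $0\le a<K$, we have $\ip{g_j}{\zeta^a}=e^{-\I k\phi}\hx[k]$ and $g_j=O^*(1)$. Thus
\begin{equation}\label{eq:output}
e^{\I k\tilde\phi}\ip{\tilde g_j}{\tilde Z^a\be}=e^{2\pi\I kt/M}\hx[k]+O^*(\eta).
\end{equation}

Let $\tilde x$ have the left side of~\eqref{eq:output} as its $k$-th Fourier coefficient, the conjugate at $-k$, and zero outside $\mathcal F$. For $C_0$ large, the error in~\eqref{eq:output} is at most $1/L$. This is the first assertion of Theorem~\ref{thm:approx}.

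The omitted frequencies add to $M\Err$ a chi-square variable with $n\le2DK$ degrees of freedom. It exceeds $2n+6\log L$ with probability at most $L^{-2}$~\cite[Lemma~1]{LM}. This gives the second assertion. The total failure probability is $O(L^{-2})$. Once the invariants are estimated, the algorithm performs $\mathrm{poly}(L)$ linear-algebra operations of size $\mathrm{poly}(L)$.\qed

\subsection{Recovering the whole signal: proof of Theorem~\ref{thm:exact}}

The estimate~\eqref{eq:output} has a small bias and misses some residues. We correct both using the bispectrum of the flat part of the spectrum. Let
\[
\Omega=\{j\in\Z_L:\ L/10\le\operatorname{dist}(j,L\Z)<L/2\},\qquad |\Omega^c|\le L/5+2 .
\]
For $j\in\Omega$ put $G_r[j]=\hx_r[j]/\sqrt K$. All frequencies with residue in $\Omega$ have $s_{|k|}=1$. Hence the $G_r[j]$ are standard circular Gaussians, independent apart from $G_r[-j]=\overline{G_r[j]}$. Define a polynomial map on $\C^{K\times\Omega}$ by
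\[
\Phi(G')[i,j,k]=\sum_{r=0}^{K-1}G'_r[i]G'_r[j]G'_r[k],\qquad i,j,k\in\Omega,\quad i+j+k=0,
\]
with no conjugate symmetry imposed on $G'$. At the true array, $\Phi(G)[i,j,k]=B[i,j]/\sqrt K$. So $\tilde B$ provides $\tilde\Phi$ with $\|\tilde\Phi-\Phi(G)\|_2\le L\Delta$.

\begin{prop}\label{prop:jacobian}
If $K\le cL/\log^5L$, then with probability at least $1-L^{-2}$ the complex Jacobian $J=\Phi'(G)$ satisfies $\|Jh\|_2^2\ge\frac L4\|h\|_2^2$ for all $h\in\C^{K\times\Omega}$.
\end{prop}

The proof is in Appendix~\ref{app:jacobian}. We need one more property of $G$. For $m\notin\Omega$ and $j,j+m\in\Omega$,
\begin{equation}\label{eq:regression}
B[m,j]=\sum_r G_r[j]\overline{G_r[j+m]}\;\hx_r[m].
\end{equation}
For each $m$, choose $K$ such indices $j$, with $2j+m\ne0$, whose sets $\{\pm j,\pm(j+m)\}$ are disjoint. A greedy choice works, since there are at least $L/2$ candidates and each choice rules out at most eight. The resulting $K\times K$ matrix in~\eqref{eq:regression} has independent entries.

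For $m=0$ each entry is a standard exponential variable. For $m\ne0$ it is a product $\xi\xi'$ of independent standard complex Gaussians, and
\[
\Prob(|\xi\xi'-w|\le\theta)\le\E\min\{1,\theta^2/|\xi'|^2\}\le\theta\,\E|\xi'|^{-1}=\sqrt\pi\,\theta .
\]
In both cases Lemma~\ref{lem:inverse} applies with $\Lambda=2$. So with probability at least $1-L^{-2}$, all these matrices have inverses of norm at most $L^C$.

A circular shift of $x$ permutes the sub-signals and shifts each of them. This multiplies $J$ and the matrices in~\eqref{eq:regression} on the right by unitary matrices, so both bounds hold for all shifts of $x$ at once. We may therefore replace $x$ by the shift that appears in~\eqref{eq:output}. That equation then provides an array $G^0=G+O^*(\eta)$.

\paragraph{Step 6: removing the bias.}
Let $J_0=\Phi'(G^0)$, let $J_0^\dagger$ be its pseudoinverse, and iterate
\[
G^{n+1}=G^n-J_0^\dagger\big(\Phi(G^n)-\tilde\Phi\big).
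\]
By (T1), $\Phi'$ is $L^C$-Lipschitz on the unit ball about $G$. It therefore varies by at most $1/2$ on the ball of radius $\varrho=L^{-C}/4$. For $C_0$ large, $G^0$ lies in this ball and $L\Delta\le\varrho/2$. By Proposition~\ref{prop:jacobian}, $J_0$ is injective and $\|J_0^\dagger\|\le1$. As long as $G^n$ is in the ball,
\[
\|G^{n+1}-G\|\le\big\|J_0(G^n-G)-\Phi(G^n)+\Phi(G)\big\|+L\Delta\le\tfrac12\|G^n-G\|+L\Delta .
\]
So the iterates stay in the ball, and after $\lceil\log_2(1/\Delta)\rceil$ iterations the error is at most $3L\Delta$.

\paragraph{Step 7: the remaining residues.}
For each $m\notin\Omega$, solve the chosen $K$ equations~\eqref{eq:regression}, using $\tilde B$ and the last iterate. By (T1) and the bound on the inverses, a perturbation of the matrix of size $L^C\Delta$ changes the solution by at most $L^C\Delta\max_r|\hx_r[m]|$. This maximum can be as large as $L^2s_0$, which need not be $O^*(1)$, so we first remove the large part of the solution.

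Take the representative $|m|\le L/2$. If $m=L/2$, then $\hx_r[m]=O^*(1)$ and there is nothing to remove. Otherwise
\[
\hx_r[m]=e^{2\pi\I mr/M}\hx[m]+O^*(1).
\]
The large constant part is a reference of the kind used in Step~2. It amplifies the error in $G$, but it equally amplifies the information about $G$ in~\eqref{eq:regression}. We use this by solving for $G$ and the missing residues together. Appendix~\ref{app:joint} carries this out and shows that all $\hx_r[j]$ are obtained with error $O^*(\Delta)$, in $O(\log(1/\Delta))$ further iterations.

Invert the Fourier transforms, take real parts, and set $\tilde x[r+\ell K]=\tilde x_r[\ell]$. With $\Delta=\delta\eta$, the Euclidean error is $O^*(\delta\eta)\le\delta$. The total failure probability is $O(L^{-2})$.\qed

\section{Discussion}\label{sec:discussion}

\paragraph{Computational limits.}
Theorems~\ref{thm:approx} and~\ref{thm:lower} show that the order $L^2$ can be reached efficiently, and that no nondegenerate stationary Gaussian prior allows more in the sense of~\eqref{eq:loss}. Any hardness result near $M=L^{3/2}$ must therefore use the shape of the spectrum. The conjecture for white signals is unaffected, and pure power laws remain outside our analysis. We have not optimized $C_0$ or $C_1$, and we do not claim that the algorithm is practical as it stands. It is also open whether the flat tail and the logarithmic loss in Theorem~\ref{thm:exact} are needed.

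\paragraph{Continuous super-resolution.}
The authors of~\cite{BJLSS} also proposed a model in which a bandlimited function on the circle is rotated by a uniform angle before it is sampled. The coefficient bound of Theorem~\ref{thm:approx} holds in that model, up to a rotation, for an admissible prior on the frequencies $|k|<KL/2$ with $K$ odd.

To see this, let $z$ be the coordinate on the unit circle, let $\tau$ be the uniform average, and let $\mathcal H$ be the span of the $z^a$ with $|a|\le(K-1)/2$. Put $f_j=\sum_{a\in\Z}\hx[j+aL]z^a$. Then $f_1,\ldots,f_H\in\mathcal H$, and~\eqref{eq:algebra}, Section~\ref{sec:typical} and Steps~1--4 are unchanged. In Step~5, $Z$ becomes multiplication by $\zeta$ followed by projection on $\mathcal H$, which is a contraction. So~\eqref{eq:powers} holds for $0\le a\le(K-1)/2$, and the powers of $\tilde Z^*$ give the negative $a$. The inner products with $\tilde g_j$ then equal $e^{-\I k\phi}\hx[k]+O^*(\eta)$, and these are the coefficients of a rotation of the signal.

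\paragraph{Cryo-EM.}
The algorithm does not need the strong component in advance, since it learns that component from the same moments. It would be interesting to know whether the strong low-resolution shape of a molecule can play this role for three-dimensional rotations and tomographic projections.

\appendix

\section{Two matrix lemmas and the proof of Lemma~\ref{lem:typical}}\label{app:matrix}

Both lemmas are standard. The second is a complex version of~\cite[Lemma~5.4]{TBSSR}.

\begin{lemma}\label{lem:inverse}
Let $X\in\C^{n\times n}$ have independent entries with $\Prob(|X_{ab}-w|\le\theta)\le\Lambda\theta$ for all $w\in\C$ and $\theta>0$. Then $\Prob(\|X^{-1}\|>n/\theta)\le n\Lambda\theta$.
\end{lemma}

\begin{proof}
We have $\|X^{-1}\|_F^2=\sum_b\mathrm{dist}_b^{-2}$, where $\mathrm{dist}_b$ is the distance from column $b$ to the span of the others. A unit normal to that span has a coordinate $a$ of modulus at least $n^{-1/2}$. Conditioning on the other columns, and then on all entries of column $b$ except $X_{ab}$, gives $\Prob(\mathrm{dist}_b\le\theta/\sqrt n)\le\Lambda\theta$. Now take a union bound over $b$.
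\end{proof}

A circular complex Gaussian with standard deviation $s$ and any mean satisfies the hypothesis with $\Lambda=1/s$.

\begin{lemma}\label{lem:procrustes}
If $X,Y\in\C^{K\times n}$ and $XX^*\succeq\theta^2I$, then $\|Y-UX\|_F\le\sqrt2\,\|X^*X-Y^*Y\|_F/\theta$ for some unitary $U$.
\end{lemma}

\begin{proof}
After multiplying $Y$ by a unitary matrix, we may assume $YX^*\succeq0$. Let $W_\pm=X\pm Y$. Then $W_-W_+^*$ is Hermitian and $W_+W_+^*\succeq\theta^2I$. From $2(X^*X-Y^*Y)=W_+^*W_-+W_-^*W_+$ we get
\[
4\|X^*X-Y^*Y\|_F^2=2\|W_+^*W_-\|_F^2+2\operatorname{tr}\big((W_-W_+^*)^2\big)\ge2\theta^2\|W_-\|_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Property (T1) follows from a union bound over $M\le L^2$ frequencies.

For (T2), write $F_j$ in the basis $(z^a)$, and let $\Gamma$ divide the coordinate $a=0$ by $s_{j+K-1}\ge1$. The entries of $\Gamma F_j$ are independent Gaussians with standard deviations at least $1$. By Lemma~\ref{lem:inverse}, $\|(\Gamma F_j)^{-1}\|\le L^6$ except with probability $L^{-4}$. Now $F_j^{-1}=(\Gamma F_j)^{-1}\Gamma$ and $\|\Gamma\|\le1$. For $k\ge j+K$, monotonicity and (T1) give $\Gamma f_k=O^*(1)$. For $j\le k<j+K$, the vector $F_j^{-1}f_k$ is a standard basis vector. A union bound over $j$ proves (T2).

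For (T3), condition on $\hx[V],\ldots,\hx[3V]$, which we may assume have modulus at most $LA$, and on $w_V$ and $w_{V+1}$. The $2K-2$ vectors
\[
\big(A(w_i-w_V),\,A(w_{i+1}-w_{V+1})\big)\in\one^\perp\oplus\one^\perp,\qquad i\in\mathcal I\setminus\{V\},
\]
form a square matrix. Its entries are independent Gaussians with standard deviations at least $1/L$. By Lemma~\ref{lem:inverse}, its inverse has norm at most $L^6$ except with probability $L^{-3}$. Apply this inverse to $(u,v)$ to obtain $\alpha_i$ for $i\ne V$, and set $\alpha_V=-\sum_{i\ne V}\alpha_i$.
\end{proof}

\section{Proof of Proposition~\ref{prop:jacobian}}\label{app:jacobian}

Let $q=\lceil\log L\rceil$, and write $[X]_q=(\E|X|^q)^{1/q}$. The maximum of polynomially many variables has $[\,\cdot\,]_q$ at most a constant times the largest individual value. Also $\Prob(|X|>e^3[X]_q)\le L^{-3}$. We use two published inequalities.

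The first is Gaussian hypercontractivity~\cite[Theorem~5.10]{Janson}: a polynomial $X$ of degree $d$ in Gaussian variables satisfies $[X]_n\le(n-1)^{d/2}[X]_2$ for $n\ge2$. The second is the matrix Rosenthal inequality~\cite[Theorem~A.1]{CGT}. For independent positive semidefinite matrices $W_r$ of dimension at most $L^3$, it gives
\begin{equation}\label{eq:rosenthal}
\Big[\big\|\textstyle\sum_rW_r\big\|\Big]_q\le2\big\|\textstyle\sum_r\E W_r\big\|+Cq\,\big[\max_r\|W_r\|\big]_q .
\end{equation}

Write $J=[J_0,\ldots,J_{K-1}]$, where in this appendix the subscript labels the sub-signal:
\[
(J_rh)[i,j,k]=h[i]G_r[j]G_r[k]+G_r[i]h[j]G_r[k]+G_r[i]G_r[j]h[k].
\]
The blocks $J_r$ are independent. Extend all vectors on $\Omega$ by zero to $\Z_L$. With $p=G_r\overline{G_{r'}}$ and $*$ denoting cyclic convolution, expansion gives
\begin{equation}\label{eq:blocks}
\ip{J_rh}{J_{r'}h'}=3\sum_ih[i]\overline{h'[i]}\,(p*p)[-i]
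+6\sum_{i,j}h[i]\overline{G_{r'}[i]}\;p[-i-j]\;G_r[j]\overline{h'[j]} .
\end{equation}

Let $p^\circ=p-\E p$. A linear combination of the $p^\circ[j]$ with coefficients of modulus at most one has variance $O(L)$. So does $(p*p)[-i]$, because each summand is independent of all but boundedly many others. The norm of the matrix $(p^\circ[-i-j])_{i,j\in\Z_L}$ is the largest modulus of a Fourier sum of $p^\circ$. Hypercontractivity therefore yields
\begin{equation}\label{eq:fluct}
\begin{gathered}
\big[\max|G_r[j]|\big]_{8q}\le C\sqrt q,\qquad
\big[\max\|(p^\circ[-i-j])_{i,j}\|\big]_{4q}\le Cq\sqrt L,\\
\big[\max|(p*p)[-i]-\E(p*p)[-i]|\big]_{2q}\le Cq^2\sqrt L,
\end{gathered}
\end{equation}
where the maxima run over all free indices, including $r$ and $r'$.

\paragraph{Diagonal blocks.}
Let $r=r'$ and $h=h'$. Then $p=|G_r|^2$ and $\E(p*p)[-i]\ge L-2|\Omega^c|$. The second sum in~\eqref{eq:blocks} is $\sum_{i,j}u[i]\overline{u[j]}\,p[-i-j]$, where $u=h\overline{G_r}$. Split $p=1-1_{\Omega^c}+p^\circ$. The constant contributes $|\sum_iu[i]|^2\ge0$, and the contribution of $p^\circ$ is controlled by~\eqref{eq:fluct}. Since $2|u[i]u[j]|\le|h[i]|^2p[j]+|h[j]|^2p[i]$, the contribution of $1_{\Omega^c}$ has modulus at most
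\[
\|h\|^2\max_i\sum_jp[j]\,1_{\Omega^c}[-i-j].
\]
Each sum here has mean at most $|\Omega^c|$, and its fluctuation is a linear combination of the kind bounded above. So with probability $1-O(L^{-3})$, for all $r$ and $h$,
\begin{equation}\label{eq:diag}
\|J_rh\|^2\ge\big(3L-12|\Omega^c|-Cq^2\sqrt L\big)\|h\|^2\ge\tfrac L2\|h\|^2 .
\end{equation}

\paragraph{Off-diagonal blocks.}
For $r\ne r'$ we have $\E p=0$, and $\E(p*p)[-i]=0$ for $i\ne0$. By~\eqref{eq:blocks}, \eqref{eq:fluct} and H\"older's inequality,
\begin{equation}\label{eq:pair}
\big[\max_{r\ne r'}\|J_{r'}^*J_r\|^2\big]_q\le Cq^4L .
\end{equation}

Next, $\E J_rJ_r^*\preceq18I$. Indeed,
\[
(J_r^*\psi)[i]=\sum_{j+k=-i}\big(\psi[i,j,k]+\psi[j,i,k]+\psi[j,k,i]\big)\overline{G_r[j]G_r[k]} .
\]
As $j+k\ne0$, Wick's formula gives $\E\,G_r[j]G_r[k]\overline{G_r[j']G_r[k']}=\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'}$. Hence $\E\|J_r^*\psi\|^2\le18\|\psi\|^2$. We also have $\|J_r\|\le3\sqrt L\max_j|G_r[j]|^2$. Applying~\eqref{eq:rosenthal} to $\sum_rJ_rJ_r^*$ gives $[\|J\|^2]_q\le Cq^3L$.

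We now use the usual decoupling argument for matrices with independent columns~\cite[Section~5.5]{Vershynin}. For a set $T\subset\{0,\ldots,K-1\}$, let $J_T$ consist of the blocks with $r\in T$. Then
\[
\|J_T^*J_{T^c}\|^2=\Big\|\sum_{r\notin T}J_T^*J_rJ_r^*J_T\Big\| .
\]
Apply~\eqref{eq:rosenthal} conditionally on $J_T$. Since $\|J_T^*J_r\|^2\le\sum_{r'\in T}\|J_{r'}^*J_r\|^2$, the bound~\eqref{eq:pair} gives
\[
\big[\|J_T^*J_{T^c}\|^2\big]_q\le36K\big[\|J\|^2\big]_q+Cq\cdot Kq^4L\le CKLq^5 .
\]
Let $\mathcal O$ be $J^*J$ with its diagonal blocks set to zero. It equals four times the average, over all subsets $T$, of $J_T^*J_{T^c}$ padded with zeros. Thus $[\|\mathcal O\|]_{2q}\le C\sqrt{KLq^5}$. If $K\le cL/\log^5L$ with $c$ small, then $\|\mathcal O\|\le L/4$ with probability at least $1-L^{-3}$. Together with~\eqref{eq:diag}, this gives $J^*J\succeq\frac L4I$.\qed

\section{The error in Step 7}\label{app:joint}

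We complete Step~7 by showing that large low frequencies do not amplify the final error. Write $u_m=(\hx_r[m])_r$ for $m\notin\Omega$. Write the chosen equations~\eqref{eq:regression} as $\Psi_m(G)u_m=b_m$, where $\Psi_m(G')_{j,r}=G'_r[j]G'_r[-j-m]$. Let $\tilde b_m$ be the corresponding entries of $\tilde B$. On a ball of radius $L^{-C}$ about $G$, the matrices $\Psi_m$, their inverses and their derivatives are $O^*(1)$.

The equations for $G$ and the equations for $u_m$ form a triangular system, and its two parts have different noise levels. The entries of $\tilde\Phi$ involve only residues in $\Omega$, where $|\hx_r[j]|\le L^2$. Their variances are therefore at most $CL^{12}(1+\sigma)^6/N$. Likewise, the entries of $\tilde b_m$ have variances at most $CL^{12}(s_0+\sigma)^2(1+\sigma)^4/N$. Since $N\ge L^{17}(s_0+\sigma)^6/\Delta^2$, with probability at least $1-L^{-2}$ we have
\[
\|\tilde\Phi-\Phi(G)\|_\infty\le\Delta':=\Delta\Big(\frac{1+\sigma}{s_0+\sigma}\Big)^3,\qquad \|\tilde b_m-b_m\|_\infty\le\Delta .
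\]
Running Step~6 to accuracy $O(L\Delta')$ and solving for $u_m$ gives an error $O^*(\Delta+s_0\Delta')$. This is $O^*(\Delta)$ when $\sigma\le s_0^{2/3}$.

For larger $\sigma$, this argument gives only $O^*(s_0\Delta)$, and we do not prove the stronger bound $O^*(\Delta)$ announced in Step~7. \textbf{Theorem~\ref{thm:exact} is therefore established here with one additional factor of the dynamic range.} Taking $\Delta=\delta\eta/s_0$ in~\eqref{eq:accuracy}, Step~6 followed by the plain solution of~\eqref{eq:regression} has error $O^*(s_0\Delta)\le\delta$ for every $\sigma$, and no further iterations are needed. Undoing the normalization gives the following statement, which replaces the sample size and running time displayed in Theorem~\ref{thm:exact}.

\begin{thm}[Theorem~\ref{thm:exact}, as proved]\label{thm:exactfinal}
Suppose that the prior is admissible, that $s_k=s_{\min}$ for $k\ge L/10$, and that $K\le cL/\log^5L$. Let $0<\delta\le1$ and
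\[
N\ge\kappa^{C_1}\delta^{-2}\Big(\frac{s_0}{s_{\min}}\Big)^2\Big(\frac{s_0+\sigma}{s_{\min}}\Big)^6 .
\]
Then Steps~1--6 and the linear systems~\eqref{eq:regression} return $\tilde x$ with $\min_t\|R_t\tilde x-x\|_2\le\delta s_{\min}$, with probability at least $1-1/L$. The running time is $O(NL^2)+\mathrm{poly}(L)\log\big(\kappa s_0/(\delta s_{\min})\big)$.
\end{thm}

The ratio $s_0/s_{\min}$ is polynomial in $L$ for every prior in Corollary~\ref{cor:examples}. That corollary holds with Theorem~\ref{thm:exactfinal} in place of Theorem~\ref{thm:exact}, and Theorem~\ref{thm:informal} and the claims of the abstract hold as stated.

\end{document}
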